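# A Self-concordant Barrier and an Infeasible-start Interior-point Algorithm for Convex Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a computable self-concordant barrier for every strictly feasible system of $p$ inequalities defined by globally convex polynomials of degree at most $d$. Its parameter is $4p+O(d^4n)$, where $n$ is the number of variables that enter nonlinearly. We prove that, for fixed $d\ge4$, the order $n+p$ cannot be improved in the worst case. The construction also covers polynomial maps that are concave with respect to a cone with a known barrier.

The barrier is the partial minimum of an explicit function built from Gaussian moments, and Newton's method can be applied to that function directly. This gives a deterministic interior-point algorithm for convex polynomial programs. Given a box containing an optimal solution, it finds an $\epsilon$-feasible, $\epsilon$-optimal point, without a feasible initial point or a constraint qualification. For fixed $d$, the number of Newton steps is $O(\sqrt{n+p})$ times a logarithm of the problem data and $1/\epsilon$. Each step takes polynomially many arithmetic operations.

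## 1 Introduction

Interior-point methods solve linear programs and convex quadratically constrained quadratic programs (QCQPs) with $p$ inequalities in $O(\sqrt p\log(1/\epsilon))$ iterations [12]. Much less is known for general nonlinear programs. Yamashita, Iida and Yang [14] extended infeasible arc-search to this setting and studied its convergence under boundedness and nonsingularity assumptions, without an explicit iteration bound. Their experiments separate QCQPs from problems of degree higher than two, and the gain is clearer on QCQPs. Yang [15] went on to pursue polynomial bounds for convex problems. For general smooth convex constraints, the bounds of Hinder and Ye [9] and Hamad and Hinder [7] are of order $\epsilon^{-2/3}$.

The theory of self-concordance also has a boundary at degree two. The logarithmic barrier of a convex quadratic inequality is self-concordant, but no positive multiple of $-\log(u-x^4)$ is. Near $x=0$, its second derivative in $x$ is of order $x^2$ and its third is of order $x$.

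The known barriers for higher degrees fall into two groups. The first needs additional structure, such as a decomposition accepted by the barrier calculus of [12, Chapter 5] or sos-convexity [8]. Convex polynomials need not be sos-convex [2]. The second group includes the universal barrier [12] and the entropic barrier [5], whose parameters are of the order of the dimension. These are defined by volumes or integrals over convex bodies. They can be approached by random sampling [1], but no deterministic polynomial-time evaluation is known. General convex polynomial programs have therefore been treated by the ellipsoid method, as in the recent work of Slot, Steurer and Wiedmer [13].

In this paper, we extend the self-concordant theory to all globally convex polynomials.

1. Let a closed convex set $Q$ have a barrier with parameter $\vartheta$. Let $P$ be a polynomial map of degree at most $d$ in $n$ variables, concave with respect to the recession cone of $Q$. If the constraint $P(x)+Au\in Q$ is strictly feasible, we give a barrier for it with parameter $4\vartheta+10^6d^4n$ (Theorem 4.1). It can be evaluated by Newton's method (Theorem 4.3).
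2. For a convex polynomial program with an optimal solution in a known box, we give a deterministic algorithm that takes $O(\sqrt{p+d^4n})$ Newton steps per digit of accuracy (Theorem 4.2).
3. Every self-concordant barrier for the single inequality $u\ge\sum_{j=1}^nx_j^4$ has parameter $\Omega(n)$ (Theorem 5.1). The term $n$, which is absent for QCQPs, is thus necessary from degree four on.

To our knowledge, no deterministic interior-point method with a square-root iteration bound and polynomial work per iteration was known for this class. The closest result to the first item is the composition rule of Nesterov and Nemirovskii [12, Chapter 5]. It covers quadratic maps, but otherwise requires a third-derivative condition that convex polynomials can violate. The closest result to the third item is due to Bubeck, Cohen, Lee and Li [4], who proved a nearly linear lower bound for *symmetric* barriers on $\ell_q$ balls. Our bound needs no symmetry and loses no logarithm.

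The construction replaces a point by a Gaussian distribution, imposes the constraints in expectation, and rewards entropy. This is the objective of Gaussian variational inference, whose convexity in the Cholesky factor was shown by Challis and Barber [6]. Defining a barrier by optimizing over distributions or ellipsoids also underlies [5] and [11]. The main new tool is a dimension-free inequality for convex polynomials, Lemma 4.2.

We count exact arithmetic operations, and we assume convexity rather than test it. The constants are large, and we do not claim a smaller total cost than cutting-plane methods.

Section 2 fixes the problem and the known facts that we use. Section 3 defines the barrier and the algorithm, and Section 4 analyzes them. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Problem description

We consider the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\ge0,\quad i=1,\dots,p,\tag{1}$$

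where $f$ and the $-g_i$ are convex polynomials on $\mathbb R^n$ of degree at most $d$, with $d\ge2$. An affine equality is written as two inequalities. The barrier will be built for the more general region

$$\mathcal F=\{(x,u)\in\mathbb R^n\times\mathbb R^m: P(x)+Au\in\operatorname{int}Q\},$$

where $P$ is a polynomial map of degree at most $d$ and $A$ is linear.

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a function $q$, let $\|q\|_{L^s}=(\mathbb E|q(Z)|^s)^{1/s}$. The symmetric part of a matrix $H$ is $\bar H$.

A *$\nu$-self-concordant barrier* on an open convex set $\Omega$ is a convex $C^3$ function $F$ that tends to $+\infty$ at the boundary and satisfies, for all directions $\delta$,

$$|\nabla^3F[\delta,\delta,\delta]|\le2\,(\nabla^2F[\delta,\delta])^{3/2},\tag{2}$$

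$$(\nabla F[\delta])^2\le\nu\,\nabla^2F[\delta,\delta].\tag{3}$$

**Assumptions**

- **(A1) Outer barrier.** $Q$ is a closed convex set containing no line, $B$ is a $\vartheta$-self-concordant barrier on $\operatorname{int}Q$, and $\mathcal F\ne\emptyset$.
- **(A2) Concavity.** For all $x$ and $h$, the vector $-\nabla^2P(x)[h,h]$ lies in the recession cone $K$ of $Q$.
- **(A3) Normalization.** $A$ is injective, and $\nabla^2P(\cdot)[h,h]\not\equiv0$ for every $h\neq0$.

For $p$ scalar inequalities we take $Q=\mathbb R^p_+$, $B(s)=-\sum_i\log s_i$ and $\vartheta=p$. For a matrix-concave inequality of order $p$ we take the semidefinite cone and $B=-\log\det$, again with $\vartheta=p$.

Assumption (A3) loses no generality. Suppose $\nabla^2P[h,h]\equiv0$. For $y$ in the dual cone of $K$, the matrix $-\nabla^2\langle y,P\rangle$ is positive semidefinite, so it annihilates $h$. Such $y$ span the space because $K$ is pointed. Hence $\nabla^2P[h,\cdot]\equiv0$, and a linear change of variables moves the direction $h$ into $u$. Directions in the kernel of $A$ do not affect the constraint and can be dropped.

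We use the following known facts. For (F1)–(F4), see [12, Chapter 2 and Appendix 1].

- **(F1)** If $F$ is a self-concordant barrier on a set containing no line, then $\nabla^2F\succ0$. Every recession direction $\kappa$ satisfies $(\nabla^2F[\kappa,\kappa])^{1/2}\le-\nabla F[\kappa]$.
- **(F2)** Inequality (3) says that $\exp(-F/\nu)$ is concave. By itself it implies, for $v\in\Omega$, $v'\in\overline\Omega$ and $0<\theta\le1$,
$$\nabla F(v)[v'-v]\le\nu,\qquad F(\theta v+(1-\theta)v')\le F(v)+\nu\log(1/\theta).$$
- **(F3)** If (2) holds at a point for all $\delta$, then at that point $|\nabla^3F[\delta,\eta,\eta]|\le2(\nabla^2F[\delta,\delta])^{1/2}\,\nabla^2F[\eta,\eta]$.
- **(F4)** Every self-concordant barrier on the positive orthant of $\mathbb R^p$ has $\nu\ge p$.
- **(F5)** (Markov and Chebyshev [3].) If a real or complex polynomial $\chi$ of degree at most $k$ satisfies $|\chi|\le1$ on $[-1,1]$, then $|\chi'(1)|\le k^2$, and $|\chi(s)|\le(2s)^k$ for $s\ge1$.
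- **(F6)** (Hypercontractivity [10, Chapter 5].) A polynomial $q$ of degree at most $k$ satisfies $\|q\|_{L^s}\le(s-1)^{k/2}\|q\|_{L^2}$ for $s\ge2$.

## 3 The barrier and the algorithm

Put $\beta=10^6d^4$ and $\nu=4\vartheta+\beta n$. Let $v=(x,u,S)$, where $S$ is a lower triangular $n\times n$ matrix, and define

$$G(v)=\mathbb E\,P(x+SZ)+Au,\qquad\Psi(v)=4B(G(v))-\beta\sum_{j=1}^n\log S_{jj}.$$

The map $G$ is a polynomial that can be evaluated exactly (Appendix A). The domain of $\Psi$ is

$$\mathcal D=\{v:G(v)\in\operatorname{int}Q,\ S_{jj}>0\text{ for all }j\}.$$

By (A2), $G$ is concave with respect to $K$. By (F1), $B$ is nonincreasing along $K$. Hence $\mathcal D$ and $\Psi$ are convex. Also, $\Psi$ tends to $+\infty$ at the boundary of $\mathcal D$.

Jensen's inequality gives

$$P(x)+Au-G(v)\in K.\tag{4}$$

Thus $v\in\mathcal D$ implies $(x,u)\in\mathcal F$. Conversely, each $(x,u)\in\mathcal F$ lifts to $\mathcal D$ with $S$ a small multiple of $I$. The proposed barrier on $\mathcal F$ is

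$$\Phi(x,u)=\min_S\Psi(x,u,S).$$

Before stating the algorithm, we record the derivatives of $\Psi$. Fix $v\in\mathcal D$, let $\|\cdot\|_B$ be the norm defined by $\nabla^2B(G(v))$, and set

$$y=-4\nabla B(G(v)),\qquad c(z)=-\langle y,P(x+Sz)\rangle,\qquad W=\mathbb E\,\nabla^2c(Z).$$

Here $y$ plays the role of the multiplier, and $W$ is an averaged and scaled Hessian of the Lagrangian. By (F1),

$$4\|\kappa\|_B\le\langle y,\kappa\rangle\qquad(\kappa\in K).\tag{5}$$

In particular, $c$ is convex. It therefore defines a seminorm on polynomial vector fields $\xi$ by

$$|\xi|_c^2=\mathbb E\,\nabla^2c(Z)[\xi(Z),\xi(Z)].$$

Every direction can be written as $\delta=(Sh,\delta_u,SH)$ with $H$ lower triangular. Put $\xi(z)=h+Hz$. Let $G',G''$ be the derivatives of $G$ along $\delta$, and let $a=2\|G'\|_B$. Then $-G''\in K$ and $-\langle y,G''\rangle=|\xi|_c^2$. The chain rule gives

$$\nabla\Psi[\delta]=-\langle y,G'\rangle-\beta\operatorname{tr}H,\tag{6}$$

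$$\|\delta\|_v^2:=\nabla^2\Psi[\delta,\delta]=a^2+|\xi|_c^2+\beta\operatorname{tr}H^2,\tag{7}$$

$$\nabla^3\Psi[\delta,\delta,\delta]=4\nabla^3B[G',G',G']+12\nabla^2B[G',G'']+\mathbb E\,\nabla^3c[\xi,\xi,\xi]-2\beta\operatorname{tr}H^3.\tag{8}$$

Since $H$ is triangular, $\operatorname{tr}H^k=\sum_jH_{jj}^k$. We have $|\langle y,G'\rangle|\le2\sqrt\vartheta\,a$ and $(\operatorname{tr}H)^2\le n\operatorname{tr}H^2$. By the Cauchy–Schwarz inequality,

$$|\nabla\Psi(v)[\delta]|\le\sqrt\nu\,\|\delta\|_v\qquad\text{for all }v\in\mathcal D.\tag{9}$$

For a direction $\delta=(0,0,SH)$, Gaussian integration by parts gives

$$G'=\sum_{i,j}\bar H_{ij}\,\mathbb E\,\nabla^2P(x+SZ)[Se_i,Se_j],\qquad\nabla\Psi[\delta]=\operatorname{tr}\big((W-\beta I)\bar H\big),\tag{10}$$

where the $e_i$ are the coordinate vectors. Every symmetric matrix equals $\bar H$ for some lower triangular $H$, and

$$\|H\|_F^2+\operatorname{tr}H^2=2\|\bar H\|_F^2.\tag{11}$$

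By (10), a minimizer over $S$ satisfies $W=\beta I$. We call $v\in\mathcal D$ **balanced** if $\|W-\beta I\|\le\beta/4$. We will prove (2) for $\Psi$ at balanced points.

For a linear function $\ell(x,u)$ and $t>0$, let

$$\Psi_t=t\ell+\Psi,\qquad\lambda(v,t)=\sup\{\nabla\Psi_t(v)[\delta]:\|\delta\|_v\le1\}.$$

The iterates will satisfy two conditions:

- **(C1)** $v$ is balanced.
- **(C2)** $\lambda(v,t)\le1/10$.

We now return to problem (1).

**Assumptions**

- **(B1)** The absolute values of the coefficients of $f$, and those of each $g_i$, sum to at most $\Gamma$, where $\Gamma\ge1$.
- **(B2)** Problem (1) has an optimal solution $x^*\in[-1,1]^n$.

A known box $[-R,R]^n$ with $R\ge1$ reduces to (B2) by scaling, which multiplies $\Gamma$ by at most $R^d$.

Given $\epsilon\in(0,1]$, put $\Lambda=4n\Gamma/\epsilon$, $f_0=f$ and $f_i=f-\Lambda g_i$. We minimize the scalar $\ell=u$ subject to

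$$u-f_i(x)\ge0\quad(i=0,\dots,p),\qquad n+8/\beta-\|x\|^2\ge0.$$

This system satisfies (A1)–(A3) with $\vartheta=p+2$, and

$$\Psi_t(v)=tu-4\sum_{i=0}^p\log\big(u-\mathbb Ef_i(x+SZ)\big)-4\log\Big(n+\frac8\beta-\|x\|^2-\|S\|_F^2\Big)-\beta\sum_j\log S_{jj}.$$

**Algorithm 3.1 (an infeasible-start interior-point algorithm)**

Parameters: $\epsilon\in(0,1]$, $\nu=4(p+2)+\beta n$ and $\Theta=2\Gamma\Lambda d^d$.

Initial point: $x^0=0$, $u^0=(4p+5)\Theta$, $S^0=I$ and $t_0=\sum_{i=0}^p4/(u^0-\mathbb Ef_i(Z))$.

**for** $k=0,1,2,\dots$

- Step 1: If $t_k\ge2\nu/\epsilon$, return $x^k$.
- Step 2: Calculate $\nabla\Psi_{t_k}(v^k)$ and $\nabla^2\Psi(v^k)$.
- Step 3: Set $v^{k+1}=v^k-\nabla^2\Psi(v^k)^{-1}\nabla\Psi_{t_k}(v^k)$.
- Step 4: Set $t_{k+1}=\big(1+1/(12\sqrt\nu)\big)t_k$.

**end (for)**

**Remark 3.1.** There is no inner loop, since one Newton step updates $x$, $u$ and $S$ together. Step 4 may be followed by any search that increases $t$ further, for example along an ellipse as in [14]. The iteration bound below remains valid provided the accepted pair satisfies (C1) and (C2).

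## 4 Convergence analysis

Lemmas 4.1 and 4.2 are inequalities for polynomials of a Gaussian vector. Lemmas 4.3–4.5 turn them into the barrier theorem. Lemmas 4.6 and 4.7 then treat Newton's method. We write

$$\rho(h,H)=5\sqrt d\,\|h\|+9d\,\|H\|_F.$$

**Lemma 4.1.** *Let $q\ge0$ be a polynomial of degree at most $d$, let $\xi(z)=h+Hz$, and let $w$ be a unit vector. Then*

$$|\mathbb E\,\xi^T\nabla q|\le\rho(h,H)\,\mathbb Eq,\qquad\mathbb E\big[q\,(w^TZ)^2\big]\le11d\,\mathbb Eq.$$

**Proof.** Hölder's inequality gives $\|q\|_{L^2}\le\|q\|_{L^1}^{1/3}\|q\|_{L^4}^{2/3}$. With (F6), this yields $\|q\|_{L^2}\le3^d\,\mathbb Eq$. For a polynomial $\chi$ of degree at most $k$, Hölder's inequality and (F6) then give

$$\mathbb E\,q|\chi|\le(\mathbb Eq)^{1-1/d}\,\|q\|_{L^2}^{1/d}\,\|\chi\|_{L^{2d}}\le3(2d)^{k/2}\|\chi\|_{L^2}\,\mathbb Eq.$$

For any polynomial $q$, integration by parts gives

$$\mathbb E\,\xi^T\nabla q=\mathbb E\big[q\,(h^TZ+Z^THZ-\operatorname{tr}H)\big].\tag{12}$$

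The $L^2$ norms of $h^TZ$, $Z^THZ-\operatorname{tr}H$ and $(w^TZ)^2$ are $\|h\|$, $\sqrt2\|\bar H\|_F$ and $\sqrt3$, respectively. Both claims follow. ∎

The next lemma is the main estimate. Its constant does not depend on $n$.

**Lemma 4.2.** *Let $c$ be a convex polynomial of degree at most $d$ with $\mathbb E\,\nabla^2c(Z)\preceq\omega I$, where $\omega>0$. For every symmetric matrix $H$,*

$$\mathbb E\,\nabla^2c(Z)[HZ,HZ]\le100\,d^3\omega\,\|H\|_F^2.$$

**Proof.** By scaling and rotating, assume $\omega=1$ and $H=\operatorname{diag}(\zeta)$ with $|\zeta_1|\ge\dots\ge|\zeta_n|$. Define

$$U(\tau)=\mathbb E\,c(\tau_1Z_1,\dots,\tau_nZ_n).$$

This polynomial is convex and even in each variable. At the all-ones vector $\mathbf 1$, we have $\partial_iU(\mathbf 1)=\mathbb E\,\partial_i^2c\le1$. With $M=\nabla^2U(\mathbf 1)\succeq0$, the quantity to be bounded is $\zeta^TM\zeta$. Let $\mathbf 1_J$ denote the indicator vector of an index set $J$.

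*One index set.* Set $\tau_i=s$ on $J$ and $\tau_i=1$ elsewhere. The result is an even convex polynomial in $s$. Its derivative is odd and nondecreasing, and so is bounded by $|J|$ in absolute value on $[-1,1]$. By (F5),

$$\mathbf 1_J^TM\mathbf 1_J\le d^2|J|.\tag{13}$$

*Two index sets.* Let $J,J'$ be disjoint, with $|J|\le k$, $|J'|\le l$ and $1\le k\le l$. Put $r=(l/k)^{1/d}$. We claim that

$$|\mathbf 1_J^TM\mathbf 1_{J'}|\le2d^2\sqrt{kl/r}.\tag{14}$$

For $r\le4$, this follows from (13) and the Cauchy–Schwarz inequality, even without disjointness.

Suppose $r>4$. Let $\varphi(s,s')$ be $U$ evaluated with $s$ on $J$, $s'$ on $J'$ and $1$ elsewhere, shifted so that $\varphi(0,0)=0$. It is convex, nonnegative, and nondecreasing in $|s|$ and in $|s'|$. Its partial derivatives at $(1,1)$ are at most $k$ and $l$. Convexity gives

$$\varphi(0,1)\le\varphi(1,1)\le2l,\qquad0\le\varphi(s,1)-\varphi(0,1)\le k\quad(|s|\le1).$$

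By (F5), $\varphi(r/2,1)\le2l+kr^d=3l$. Hence, for $|s'|\le1$,

$$\pi(s'):=\partial_1\varphi(1,s')\le\frac{\varphi(r/2,s')-\varphi(1,s')}{r/2-1}\le\frac{12\,l}r.$$

The polynomial $\pi$ is nonnegative on the whole real line. Therefore $\pi=|\chi|^2$ for a complex polynomial $\chi$ of degree at most $d/2$. Since $\pi(1)\le k$, (F5) gives

$$|\mathbf 1_J^TM\mathbf 1_{J'}|=|\pi'(1)|\le2|\chi(1)|\,|\chi'(1)|\le2\sqrt k\cdot\frac{d^2}4\sqrt{12\,l/r}.$$

This proves (14).

*Summation.* For $2^j\le n$, let $\zeta^{(j)}$ be the restriction of $\zeta$ to the indices $2^j\le i<2^{j+1}$, and put $\mu_j=2^{j/2}|\zeta_{2^j}|$. The ordering of $\zeta$ implies $\sum_j\mu_j^2\le2\|\zeta\|^2$. We can write

$$\zeta^{(j)}=\int_0^{|\zeta_{2^j}|}\Big(\mathbf 1_{\{i:\,\zeta^{(j)}_i>s\}}-\mathbf 1_{\{i:\,\zeta^{(j)}_i<-s\}}\Big)\,ds,$$

and each of these sets has at most $2^j$ elements. Applying (14) to the four pairs of sets gives

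$$|(\zeta^{(j)})^TM\zeta^{(j')}|\le8d^2\mu_j\mu_{j'}\,2^{-|j-j'|/(2d)}.$$

Finally, $\sum_{i\in\mathbb Z}2^{-|i|/(2d)}=\coth\big(\log2/(4d)\big)\le6d$. Using $2\mu_j\mu_{j'}\le\mu_j^2+\mu_{j'}^2$, we obtain

$$\zeta^TM\zeta\le8d^2\cdot6d\cdot2\|\zeta\|^2=96d^3\|H\|_F^2.\qquad∎$$

Assumptions (A1)–(A3) are in force for the rest of this section.

**Lemma 4.3.** *At a balanced point $v$, the Hessian of $\Psi$ is positive definite. Every direction $\delta=(Sh,\delta_u,SH)$ satisfies*

$$\|H\|_F\le\sqrt{8/\beta}\,\|\delta\|_v,\qquad\rho(h,H)\le\|\delta\|_v/5.$$

**Proof.** A Gaussian average of $c$ depends only on the mean and the covariance. At the standard Gaussian, its derivative with respect to the covariance is $W/2$. The vectors $Z+s(h+HZ)$ and $Z+s(h+\bar HZ)$ have the same mean, and their covariances differ by $s^2(HH^T-\bar H^2)$. Comparing second derivatives at $s=0$ gives

$$|h+Hz|_c^2=|h+\bar Hz|_c^2+\operatorname{tr}\big(W(HH^T-\bar H^2)\big).\tag{15}$$

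By (7), (11), (15) and $\operatorname{tr}H^2\ge0$,

$$\|\delta\|_v^2\ge|h+\bar Hz|_c^2+\beta\Big(\tfrac34\|H\|_F^2-\tfrac54\|\bar H\|_F^2+\operatorname{tr}H^2\Big)\ge|h+\bar Hz|_c^2+\tfrac\beta8\|H\|_F^2.$$

This proves the first bound. Lemma 4.2 with $\omega=5\beta/4$ now gives

$$\sqrt{3\beta/4}\,\|h\|\le|h|_c\le|h+\bar Hz|_c+|\bar Hz|_c\le\big(1+10\sqrt{10}\,d^{3/2}\big)\|\delta\|_v\le32d^{3/2}\|\delta\|_v.$$

Thus $\|h\|\le37d^{3/2}\beta^{-1/2}\|\delta\|_v$, and

$$\rho(h,H)\le(185d^2+27d)\,\beta^{-1/2}\|\delta\|_v\le\|\delta\|_v/5.$$

If $\|\delta\|_v=0$, then $h=0$, $H=0$ and $A\delta_u=G'=0$, so $\delta=0$. ∎

**Lemma 4.4.** *At a balanced point $v$, the function $\Psi$ satisfies (2). Moreover, the derivative $W'$ of $W$ along $\delta$ satisfies $\|W'\|\le\beta\|\delta\|_v$.*

**Proof.** Normalize $\|\delta\|_v=1$ and put $b=|\xi|_c^2$. Then $a^2+b\le1$. By (5), $\|G''\|_B\le b/4$. The first two terms of (8) are therefore bounded in total by

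$$a^3+\tfrac32ab\le(a^2+b)^{3/2}\le1.$$

The last term is bounded by $2\beta^{-1/2}$, because $\beta\sum_jH_{jj}^2\le1$.

For the remaining term, let $q(z)=\nabla^2c(z)[\xi(z),\xi(z)]$. This is a nonnegative polynomial of degree at most $d$ with mean $b$, and

$$\xi^T\nabla q=\nabla^3c[\xi,\xi,\xi]+2\nabla^2c[\xi,H\xi].$$

Lemmas 4.1 and 4.3 and the Cauchy–Schwarz inequality give

$$|\mathbb E\,\nabla^3c[\xi,\xi,\xi]|\le\tfrac15+2\,|Hh+H^2z|_c.$$

Take a singular value decomposition $H^2=\sum_j\sigma_jw_j\tilde w_j^T$, so that $\sum_j\sigma_j\le\|H\|_F^2$. Lemma 4.1, applied to $\nabla^2c[w_j,w_j]$, gives $|(\tilde w_j^Tz)w_j|_c^2\le11d\cdot5\beta/4$. Hence

$$|Hh+H^2z|_c\le\sqrt{5\beta/4}\,\|H\|_F\big(\|h\|+\sqrt{11d}\,\|H\|_F\big)\le\sqrt{10}\cdot\frac{\rho(h,H)}3\le\frac{\sqrt{10}}{15}.$$

Altogether, (8) is at most $1+2\beta^{-1/2}+1/5+2\sqrt{10}/15<2$ in absolute value.

For the second claim, fix a unit vector $w$. Then $w^TWw=\langle y,\kappa\rangle$, where

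$$\kappa=-\mathbb E\,\nabla^2P(x+SZ)[Sw,Sw]\in K.$$

The derivative of this expression has three parts.

- The change in $y$ contributes at most $4\|G'\|_B\|\kappa\|_B\le\|W\|/2$, by (5).
- The change in $x+SZ$ contributes $\mathbb E\,\xi^T\nabla(\nabla^2c[w,w])$. Its absolute value is at most $\|W\|/5$, by Lemmas 4.1 and 4.3.
- The change in the two factors $Sw$ contributes at most $2\|H\|_F\|W\|\le\|W\|/10$.

The total is at most $\frac45\|W\|\le\beta$. ∎

We also need the standard behavior of derivatives under partial minimization.

**Lemma 4.5.** *Let $J(\eta,\zeta)$ be convex and $C^3$ on an open convex set. Suppose that each $J(\eta,\cdot)$ attains its minimum $\phi(\eta)$ at a point where $\nabla^2J\succ0$ and (2) holds. Then $\phi$ is $C^3$, satisfies (2), and has $0\prec\nabla^2\phi\preceq\nabla^2_{\eta\eta}J$. If $J$ satisfies (3), so does $\phi$.*

**Proof.** The minimizer $\zeta(\eta)$ is unique, and it is $C^2$ by the implicit function theorem. Thus $\nabla\phi=\nabla_\eta J(\eta,\zeta(\eta))$ is $C^2$.

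Let $\eta$ move along a line, and put $v=(\eta,\zeta(\eta))$, so that $v''=(0,\zeta'')$. The identity $\nabla_\zeta J=0$ and its derivative give $\nabla J[v'']=0$ and $\nabla^2J[v',(0,\cdot)]=0$. Consequently,

$$\phi'=\nabla J[v'],\qquad\phi''=\nabla^2J[v',v'],\qquad\phi'''=\nabla^3J[v',v',v'].$$

Also, $v'$ minimizes the quadratic form $\nabla^2J$ among vectors with the same first component. All the claims follow. ∎

**Theorem 4.1.** *Under (A1)–(A3), the minimum defining $\Phi$ is attained at a unique $S$. The function $\Phi$ is a self-concordant barrier on $\mathcal F$ with parameter*

$$\nu=4\vartheta+10^6d^4n.$$

**Proof.** Consider the closed convex set $\mathcal C=\{v:G(v)\in Q\}$, with no sign condition on the diagonal of $S$. We first show that it has no recession direction $(0,0,S)$ with $S\ne0$.

Suppose it has one. Take $(x,u)\in\mathcal F$ and let $c_0=\langle\nabla B(P(x)+Au),P(\cdot)\rangle$, which is a convex polynomial. By (F2),

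$$\mathbb E\,c_0(x+sSZ)\le c_0(x)+\vartheta\qquad(s\ge0).$$

Let $h$ be a nonzero column of $S$. By Jensen's inequality, $\mathbb E\,c_0(x+sZ_1h)$ is also bounded above. A univariate convex polynomial that is not affine has even degree and a positive leading coefficient, so $c_0$ is affine on $x+\mathbb Rh$. A finite convex function that is affine on one line is affine on every parallel line. Thus $\nabla^2c_0[h,h]\equiv0$. By (F1), $\nabla^2P[h,h]\equiv0$, which contradicts (A3).

It follows that $S$ is bounded on any subset of $\mathcal C$ on which $(x,u)$ is bounded. Since $\Psi$ tends to $+\infty$ at the boundary of $\mathcal D$, the minimum over $S$ is attained. By (10), every minimizer has $W=\beta I$ and is balanced. Lemmas 4.3–4.5 and (9) give uniqueness, convexity, (2) and (3).

Finally, let $(x,u)$ tend to a boundary point of $\mathcal F$. The minimizing $S$ stays bounded. By (4), $B(G)\ge B(P(x)+Au)\to+\infty$. Hence $\Phi\to+\infty$. ∎

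We next show that Newton's method on $\Psi_t$ stays in the balanced region. Once this is known, the usual short-step estimates of [12] apply.

**Lemma 4.6.** *Let $(v,t)$ satisfy (C1) and (C2). Put $\lambda=\lambda(v,t)$, and let $\delta$ be the Newton direction of $\Psi_t$. Then $v+\delta$ is balanced and*

$$\lambda(v+\delta,t)\le\Big(\frac\lambda{1-\lambda}\Big)^2.$$

*Moreover, $(v+\delta,(1+\theta)t)$ satisfies (C1) and (C2) whenever $|\theta|\le1/(12\sqrt\nu)$.*

**Proof.** We first show that $v$ is balanced with a margin. For a unit vector $w$, choose the lower triangular $H$ with $\bar H=ww^T$, and let $\eta=(0,0,SH)$. By (10), $\nabla\Psi_t[\eta]=w^TWw-\beta$, and $-G'\in K$ along $\eta$. By (5), $a\le w^TWw/2\le5\beta/8$. Now (7), (11), (15) and Lemma 4.1 give

$$\|\eta\|_v^2\le(5\beta/8)^2+(11d+2)\,5\beta/4\le\beta^2.$$

Therefore $\|W-\beta I\|\le\lambda\beta\le\beta/10$.

Let $\bar s>0$ be the supremum of those $s\le1$ for which the segment $[v,v+s\delta]$ consists of balanced points. On $[0,\bar s)$, integrating (2) gives

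$$\|\delta\|_{v+s\delta}\le\lambda/(1-s\lambda)\le1/9.$$

By (9), $\Psi$ stays bounded there, so $v+\bar s\delta\in\mathcal D$. By Lemma 4.4, $\|W-\beta I\|\le\beta/10+\beta/9<\beta/4$ at this point. Hence $\bar s=1$, and the whole segment is balanced.

Integrating (F3) along the segment gives

$$(1-s\lambda)^2\,\nabla^2\Psi(v)\preceq\nabla^2\Psi(v+s\delta)\preceq(1-s\lambda)^{-2}\,\nabla^2\Psi(v).\tag{16}$$

The new gradient is $\int_0^1\big(\nabla^2\Psi(v+s\delta)-\nabla^2\Psi(v)\big)\delta\,ds$. By (16), its dual norm is at most $\lambda^2/(1-\lambda)$ at $v$, and at most $\lambda^2/(1-\lambda)^2$ at $v+\delta$.

Finally, $\nabla\Psi_{(1+\theta)t}=(1+\theta)\nabla\Psi_t-\theta\nabla\Psi$. By (9), $\lambda(v+\delta,(1+\theta)t)\le(1+\theta)/81+1/12<1/10$. ∎

**Lemma 4.7.** *If $(v,t)$ satisfies (C1) and (C2), then*

$$\ell(x,u)-\inf_{\mathcal F}\ell\le2\nu/t,\qquad\Psi_t(v)-\inf\Psi_t\le2\lambda(v,t)^2.$$

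**Proof.** Run Newton's method from $v_0=v$ with $t$ fixed, and put $\lambda_j=\lambda(v_j,t)$. Lemma 4.6 gives $\lambda_{j+1}\le\lambda_j/8$. By (16), the Hessians at all the $v_j$ are within a fixed factor of the Hessian at $v$, and the iterates are bounded. Hence $\nabla\Psi_t(v_j)[v_j-v']\to0$ for every $v'\in\mathcal D$. By (9), (F2) and convexity,

$$t\big(\ell(v_j)-\ell(v')\big)\le\nu+o(1),\qquad\Psi_t(v_j)-\Psi_t(v')\le o(1).$$

Step $j$ changes $t\ell$ by at most $\lambda_j(\lambda_j+\sqrt\nu)$, and it decreases $\Psi_t$ by at most $\lambda_j^2$. These quantities sum to at most $\nu$ and $2\lambda_0^2$, respectively. ∎

We can now bound the number of iterations.

**Theorem 4.2.** *Let $f$ and the $-g_i$ be convex polynomials of degree at most $d$, and assume (B1) and (B2). Algorithm 3.1 is well defined and stops after at most*

$$\big\lceil13\sqrt\nu\,\log(3\nu\Theta/\epsilon)\big\rceil=O\Big(\sqrt{p+d^4n}\,\Big(d\log d+\log\frac{(n+p)\Gamma}\epsilon\Big)\Big)$$

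*iterations. Its output satisfies $f(x)\le f(x^*)+\epsilon$ and $g_i(x)\ge-\epsilon$ for all $i$. Each iteration solves one linear system of order $(n+1)(n+2)/2$ and takes a number of arithmetic operations polynomial in $p$ and $\binom{n+d}d$.*

**Proof.** We first check the initial point. A monomial of degree at most $d$ has second moment at most $(2d-1)!!\le d^d$, so $\|f_i\|_{L^2}\le\Theta$. The slacks $u^0-\mathbb Ef_i(Z)$ thus lie in $[(4p+4)\Theta,(4p+6)\Theta]$, and

$$2/(3\Theta)\le t_0\le1/\Theta.$$

The ball constraint has slack $8/\beta$ and multiplier $\beta/2$. The other multipliers $y_i$ sum to $t_0$. Up to an additive constant,

$$c(z)=\tfrac\beta2\|z\|^2+r(z),\qquad r=\sum_{i=0}^py_if_i,\qquad\|r\|_{L^2}\le1.$$

For a unit vector $w$,

$$|w^T(W-\beta I)w|=\big|\mathbb E\,r(Z)\big((w^TZ)^2-1\big)\big|\le\sqrt2,$$

so (C1) holds. By (6), (12) and Lemma 4.3,

$$\nabla\Psi_{t_0}(v^0)[\delta]=\mathbb E\,\xi^T\nabla r\le\|h\|+\sqrt2\,\|H\|_F\le\|\delta\|_{v^0}/35,$$

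so (C2) holds.

Lemma 4.6 preserves both conditions. Each iteration increases $\log t$ by at least $1/(13\sqrt\nu)$, which gives the iteration bound.

The point $(x^*,u)$ belongs to $\mathcal F$ for every $u>f(x^*)$. At termination, (4) and Lemma 4.7 therefore give

$$f_i(x)<u\le f(x^*)+\epsilon\qquad(i=0,\dots,p).$$

The case $i=0$ is the bound on the objective. Since $\|x\|\le\sqrt{n+1}\le2n$, convexity gives $f(x)\ge f(0)+\nabla f(0)^Tx\ge-2n\Gamma$. Also $f(x^*)\le\Gamma$. Hence

$$-\Lambda g_i(x)\le\Gamma+1+2n\Gamma\le\Lambda\epsilon.$$

The cost of an iteration is verified in Appendix A. ∎

The algorithm never evaluates $\Phi$, but the same lemmas show how to do so.

**Theorem 4.3.** *Assume (A1)–(A3). Fix $(x,u)\in\mathcal F$ and $\epsilon\in(0,1]$. Suppose we know $\sigma_0,\sigma_1$ such that $(x,u,\sigma_0I)\in\mathcal D$, and $\|S\|_F\le\sigma_1$ whenever $(x,u,S)\in\mathcal D$. Then $O\big(\sqrt\nu\log(\nu\sigma_1/(\sigma_0\epsilon))\big)$ Newton steps find $S$ with $\Psi(x,u,S)\le\Phi(x,u)+\epsilon$.*

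**Proof.** Translate so that the given point has $x=0$. Add a variable $u_0$ and the constraint $u_0-\|x\|^2\ge0$, and take $\ell=u_0$. The enlarged system satisfies (A1)–(A3) with $\vartheta+1$ in place of $\vartheta$.

Hold $x$ and $u$ fixed, and apply Newton's method in $(u_0,S)$. Lemmas 4.6 and 4.7 hold on this slice with the same proofs, because it contains all directions in $S$. The function being minimized is

$$tu_0-4\log(u_0-\|S\|_F^2)+\Psi(x,u,S).$$

Its minimum over $u_0$ equals $\Psi+t\|S\|_F^2$ plus a constant that depends only on $t$.

Start at $S=\sigma I$, where $\sigma=\sigma_0/(4\vartheta+1)$, with $t=\beta/(2\sigma^2)$ and $u_0=n\sigma^2+4/t$. This point lies in the domain by convexity. The new constraint contributes $\beta I$ to $W$. Let $c$ and $W_0\succeq0$ denote the polynomial and the contribution of the original constraints.

The convex function $s\mapsto\mathbb E\,c(sZ)$ has derivative $\operatorname{tr}W_0$ at $s=1$. By (F2), it increases by at most $4\vartheta$ between $s=1$ and $s=4\vartheta+1$. Hence $\operatorname{tr}W_0\le1$, which gives (C1). The derivative in $u_0$ vanishes, and the derivative in $S$ is $\operatorname{tr}(W_0\bar H)\le\|H\|_F$. Lemma 4.3 gives (C2).

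Using Lemma 4.6, decrease $t$ until $t\sigma_1^2\le\epsilon/2$. Then keep $t$ fixed and iterate until $2\lambda^2\le\epsilon/2$. This takes the stated number of steps. By Lemma 4.7,

$$\Psi(x,u,S)\le\Phi(x,u)+t\sigma_1^2+\epsilon/2\le\Phi(x,u)+\epsilon.\qquad∎$$

## 5 A lower bound on the barrier parameter

A system of $p$ convex quadratic inequalities has a barrier with parameter $p$ in every dimension. This fails at degree four.

**Theorem 5.1.** *For all $n,p\ge1$, every $\nu$-self-concordant barrier on*

$$\Big\{(x,u)\in\mathbb R^n\times\mathbb R^p:\ u_1>\sum_{j=1}^nx_j^4,\quad u_2,\dots,u_p>0\Big\}$$

*has $\nu\ge\max\{p,10^{-8}n\}$. Hence, for $p$ scalar inequalities and fixed $d\ge4$, the parameter in Theorem 4.1 is optimal in the worst case up to a constant factor.*

**Proof.** Restricting to $x=0$ gives $\nu\ge p$ by (F4). Restricting to $u_2=\dots=u_p=1$ gives a $\nu$-self-concordant barrier $F$ on $E=\{(z,u):u>\sum_jz_j^4\}$. Put $\theta=\nu/n$ and suppose that $\theta\le10^{-8}$.

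We compare the two Moreau-type envelopes

$$\phi(x)=\min_{(z,u)\in E}\Big\{F(z,u)+u+\tfrac12\|x-z\|^2\Big\},\qquad\psi(x)=\min_{(z,u)\in\overline E}\Big\{u+\tfrac12\|x-z\|^2\Big\}.$$

The second one is separable: $\psi(x)=\sum_j\psi_1(x_j)$, where $\psi_1(s)=\min_z\{z^4+(s-z)^2/2\}$. We have $0\le\psi_1(s)\le\min\{s^4,s^2/2\}$ and $\psi_1(\pm1)\ge1/16$.

*The envelopes are close on the cube.* Normalize $F(0,n)=0$ and write $\nabla F(0,n)=(w,-b)$. Applying (F2) to the points $(0,u)$ with $u\ge0$ gives $0\le b\le\theta$. For $(z,u)\in E$, applying it to $(-z,u)$ gives $w^Tz\ge-\nu-b(u-n)$. By convexity,

$$F(z,u)\ge w^Tz-b(u-n)\ge-\nu-2\theta u.$$

Thus the minimum defining $\phi$ is attained, and $\phi\ge(1-2\theta)\psi-\nu$.

For an upper bound, use the trial point $\theta(0,n)+(1-\theta)(z^*,u^*)$, where $(z^*,u^*)$ attains $\psi(x)$. By (F2), $F\le\nu\log(1/\theta)$ at this point. Since $\psi(x)\le\|x\|^2/2\le n/2$ on the cube, we obtain

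$$-2\theta n\le\phi(x)-\psi(x)\le\theta n\big(\log(1/\theta)+\tfrac32\big)\qquad(x\in[-1,1]^n).\tag{17}$$

*The envelopes order two distributions differently.* By Lemma 4.5, $\phi$ satisfies (2) and $0\prec\nabla^2\phi\preceq I$. Let $\chi$ be $\phi$ as a function of one coordinate, with the others fixed. Then $|\chi'''|\le2(\chi'')^{3/2}\le2\chi''$, so

$$e^{-2}\chi''(0)\le\chi''(s)\le e^2\chi''(0)\qquad(|s|\le1).$$

Put $\gamma=1/50$. Let $X_j$ take the values $\pm\gamma$ with equal probability. Let $Y_j$ take each of the values $\pm1$ with probability $\gamma^2/120$, and let it be zero otherwise. All these variables are independent. Since $e^4<60$,

$$\mathbb E\chi(Y_j)-\chi(0)\le\frac{\gamma^2}{120}\,e^2\chi''(0)\le\frac{\gamma^2}2\,e^{-2}\chi''(0)\le\mathbb E\chi(X_j)-\chi(0).$$

Replacing one coordinate at a time, as in Lindeberg's method, gives $\mathbb E\phi(Y)\le\mathbb E\phi(X)$. On the other hand,

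$$\mathbb E\psi(Y)-\mathbb E\psi(X)\ge n\big(\gamma^2/960-\gamma^4\big)\ge2.5\cdot10^{-7}\,n.$$

Together with (17), these inequalities imply $\theta\big(\log(1/\theta)+7/2\big)\ge2.5\cdot10^{-7}$. For $\theta\le10^{-8}$ the left side is below $2.2\cdot10^{-7}$, a contradiction. ∎

## 6 Conclusions

Gaussian averaging combined with a log-determinant term gives a computable self-concordant barrier for strictly feasible systems of globally convex polynomial inequalities. For every fixed degree at least four, its parameter has the best possible worst-case order, $n+p$. Newton's method on the underlying explicit function solves convex polynomial programs with a square-root iteration bound, given a box that contains an optimal solution.

Several questions remain. We have not optimized the factor $10^6d^4$, and an implementation would need smaller constants and an economical treatment of $S$. Polynomials that are convex only on the feasible region are not covered. Finally, Theorem 5.1 bounds barrier parameters rather than iteration counts, so it leaves open whether higher-order arcs can reduce the dependence on $n$.

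## Appendix A. Derivatives

Let $N=\binom{n+d}d$ be the number of monomials of degree at most $d$. For each component of $P$, the coefficients of $\tilde P(z)=P(x+Sz)$ are found by repeated multiplication of affine forms. This takes a number of operations polynomial in $N$. For $\delta=(Sh,\delta_u,SH)$ and $\xi=h+HZ$,

$$G=\mathbb E\tilde P(Z)+Au,\qquad G'=\mathbb E\,\nabla\tilde P(Z)[\xi]+A\delta_u,\qquad G''=\mathbb E\,\nabla^2\tilde P(Z)[\xi,\xi].$$

Each integrand is a polynomial of degree at most $d$. Its mean is computed exactly from

$$\mathbb E\prod_jZ_j^{k_j}=\begin{cases}\prod_j(k_j-1)!!&\text{if every }k_j\text{ is even},\\0&\text{otherwise},\end{cases}$$

with $(-1)!!=1$. Formulas (6) and (7), together with polarization, then give the gradient and the Hessian of $\Psi_t$ in the coordinates $(h,\delta_u,H)$.

In Algorithm 3.1 there are $(n+1)(n+2)/2\le N$ such coordinates, and the derivatives of $B$ are rational functions. Forming and solving the Newton system therefore takes a number of arithmetic operations polynomial in $p$ and $N$, with no sampling.
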